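# A Computational-Statistical Gap in Best Spanning Tree Identification with Bandit Feedback, Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification in Gaussian combinatorial bandits where only the total reward of an action is observed. Tzeng, Wang, Proutiere and Lu asked whether a polynomial-time algorithm can attain the instance-specific minimal sample complexity under this feedback. We show that it cannot unless NP ⊆ BPP, already for spanning trees. Our bounds concern the coefficient of $\ln(1/\delta)$ and apply to every efficient algorithm whose lower-order terms are polynomially bounded.

For spanning trees with unit variances, such an algorithm loses a factor of at least 2. With two known variance levels, it loses more than any constant. The same holds with unit variances for rainbow spanning trees, an intersection of two matroids. Under the randomized exponential time hypothesis, the last two losses are at least $c\ln K/(\ln\ln K)^2$ and $K^{c/\ln\ln K}$ respectively, for infinitely many numbers of arms $K$. Linear maximization is easy in all these problems, and for spanning trees so is finding the most confusing parameter. The obstacle is choosing which actions to sample.

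## 1 Introduction

**Problem: combinatorial BAI with bandit feedback.** There are $K$ independent arms with rewards $\mathcal N(\mu_k,\sigma_k^2)$ and an action set $\mathcal X\subseteq\{0,1\}^K\setminus\{0\}$. The variances are known positive integers, and $\mu\in\mathbb R^K$ is unknown. At each round the learner pulls some $x\in\mathcal X$ and observes the sum of its arms' rewards. This sum has mean $\langle x,\mu\rangle$ and variance $\mathrm{var}(x)=\sum_k\sigma_k^2x_k$.

The learner stops at a round $\tau$ and outputs an action. It is $\delta$-PAC if, for every $\mu$ with a unique best action $x^\star$, it stops almost surely and outputs $x^\star$ with probability at least $1-\delta$.

**The lower-bound problem.** Every $\delta$-PAC algorithm satisfies $\mathbb E_\mu[\tau]\ge T^\star(\mu)\,\mathrm{kl}(\delta,1-\delta)$ [GK16], where

$$
T^\star(\mu)^{-1}=\sup_{w}\ \inf_{\lambda\in\mathrm{Alt}(\mu)}\ \sum_{x\in\mathcal X}w_x\frac{\langle \mu-\lambda,x\rangle^2}{2\,\mathrm{var}(x)}. \tag{1}
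$$

Here $w$ ranges over distributions on $\mathcal X$, and $\mathrm{Alt}(\mu)$ is the set of parameters whose unique best action differs from $x^\star$.

Under semi-bandit feedback, the computational challenge is the inner problem, which defines the *most confusing parameter* (MCP). CombGame [JMKK21] assumes an oracle for it, and P-FWS [TWPL23] was proposed to close the gap using linear maximization alone. The latter work leaves bandit feedback open. Lower bounds for polynomial-time algorithms under bandit feedback are also posed as an open problem in [DKC21].

**Contributions.** We prove that efficient algorithms, in the sense of Section 2.2, must exceed $T^\star(\mu)\ln(1/\delta)$ by the following worst-case factors. The last column holds for infinitely many $K$.

| Action set | Variances | If NP ⊄ BPP | Under randomized ETH |
|---|---|---|---|
| Spanning trees (Theorem 1) | unit | at least 2 | |
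| Spanning trees (Theorem 2a) | two values | unbounded | $c\ln K/(\ln\ln K)^2$ |
| Spanning trees with a bound on red edges (Theorem 2b) | unit | unbounded | $c\ln K/(\ln\ln K)^2$ |
| Rainbow spanning trees (Theorem 3) | unit | unbounded | $K^{c/\ln\ln K}$ |

Without the time restriction, a factor $1+\epsilon$ is attainable (Proposition 1).

For spanning trees, the closure of $\mathrm{Alt}(\mu)$ is a union of at most $K^2$ half-spaces, so the MCP is easy to compute. The hardness lies in the *outer* problem of (1). Information is quadratic in the size of a signal, so a good experiment makes many edges measure the same quantity at once. We show that coordinating the edges in this way encodes label cover.

## 2 Preliminaries

### 2.1 The lower-bound problem as a design problem

A *design* is a vector $w\ge0$ indexed by $\mathcal X$, with mass $|w|=\sum_xw_x$. Define

$$
Q_w(\theta)=\sum_x w_x\frac{\langle\theta,x\rangle^2}{\mathrm{var}(x)},\qquad \|y\|_w=\sup\{\langle\theta,y\rangle:Q_w(\theta)\le1\}.
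$$

Then $\|\cdot\|_w$ satisfies the triangle inequality and decreases when weight is added. Let $\Delta_x=\langle\mu,x^\star-x\rangle$ and $\Delta_{\min}=\min_{x\ne x^\star}\Delta_x$. The closure of $\mathrm{Alt}(\mu)$ is the union of the half-spaces $\langle\lambda,x-x^\star\rangle\ge0$ over $x\ne x^\star$. Minimizing over each of them gives the usual form of (1):

$$
T^\star(\mu)=2\min\{|w|:\ \|x-x^\star\|_w\le\Delta_x\ \text{ for all }x\in\mathcal X\}. \tag{2}
$$

**Lemma 1.**

(a) Let $x$ be a random action with $\mathrm{var}(x)\le\bar v$, and let $h$ be a real random variable on the same space. If $w\ge M\cdot\mathrm{law}(x)$, then $\|\mathbb E[hx]\|_w^2\le\bar v\,\mathbb E[h^2]/M$.

(b) Suppose all actions have the same size and $w$ is feasible in (2). If $\langle\theta,y-x^\star\rangle=1$ for some $y\in\mathcal X$, then $\sum_xw_x\langle\theta,x-x^\star\rangle^2/\mathrm{var}(x)\ge\Delta_y^{-2}$.

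*Proof.* (a) By Cauchy–Schwarz, $\langle\theta,\mathbb E[hx]\rangle^2\le\mathbb E[h^2]\,\bar v\,Q_w(\theta)/M$.

(b) Subtract a constant from all coordinates of $\theta$ so that $\langle\theta,x^\star\rangle=0$. Inner products with differences of actions are unchanged, and the sum becomes $Q_w(\theta)$. Finally, $1\le\|y-x^\star\|_w^2Q_w(\theta)$. ∎

### 2.2 Efficient and competitive algorithms

Put $\kappa=\ln(1/\delta)$ and $H=K+\|\mu\|_\infty+\Delta_{\min}^{-1}+\max_k\sigma_k^2$. An algorithm is a probabilistic Turing machine that reads the digits of its observations on demand. It is *efficient* if its expected running time is polynomial in $H$ and $\kappa$. It is *$\alpha$-competitive* if, for some constant $C\ge1$ and all instances and $\delta$, it is $\delta$-PAC and

$$
\mathbb E_\mu[\tau]\le\alpha(K)\,T^\star(\mu)\,\kappa+H^C(1+\kappa)^{1-1/C}.
$$

Some bound on the lower-order term is needed for the question to have content. Once $\kappa\ge2^K$, enumerating $\mathcal X$ takes time polynomial in $\kappa$.

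The following explore-then-verify argument, in the style of [Kar16], shows that solving (2) is the only obstacle.

**Proposition 1.** For every $\epsilon>0$ there is a $(1+\epsilon)$-competitive algorithm. It is efficient given oracles for linear maximization over $\mathcal X$ and for problem (2).

*Proof.* We obtain the factor $1+O(\epsilon)$ for $\epsilon\le1/16$. Compute at most $K$ actions such that every action is a linear combination of them with coefficients in $[-2,2]$ [AK08]. Phase $j=1,2,\dots$ has two steps.

*Explore.* Pull these actions $H^{O(1)}4^j(j+\ln(1+\kappa))$ times, a number that depends only on known quantities. This gives $\hat\mu$ that estimates all differences between actions within $2^{-j}$, except with probability $16^{-j}/(1+\kappa)$. Call the phase *accurate* in that case. Let $\hat x$ and $\hat\Delta$ be the best action and gaps of $\hat\mu$. If $\hat\Delta_{\min}<2^{-j}/\epsilon$, go to the next phase. This test takes $O(K)$ linear maximizations.

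*Verify.* Solve (2) for $\hat\mu$, with support at most $K^2$ by Carathéodory's theorem. Pull each $x$ exactly $\lceil Mw_x\rceil$ times, where
$$M=\frac{2(\kappa+j)}{(1-2\epsilon)^2}+\frac{2(K+\ln(1/\epsilon))}{\epsilon^2}.$$
Let $\tilde\mu$ be a weighted least-squares estimate from these fresh samples. Output $\hat x$ if it is a best action for $\tilde\mu-(1-2\epsilon)\hat\mu$.

Each $\langle\tilde\mu,\hat x-x\rangle$ is unbiased and Gaussian, with variance at most $\hat\Delta_x^2/M$. A wrong $\hat x$ is therefore output in phase $j$ with probability at most $\delta e^{-j}$.

If an accurate phase reaches verification, then $\hat x=x^\star$ and $T^\star(\hat\mu)\le(1+\epsilon)^2T^\star(\mu)$. It then fails to stop with probability at most $2^Ke^{-\epsilon^2M/2}\le\epsilon$. The terms proportional to $\kappa$ in such phases thus total at most $(1+O(\epsilon))T^\star(\mu)\kappa$ in expectation.

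Every verification costs at most $H^{O(1)}4^j(\kappa+j)$, so those in inaccurate phases contribute $H^{O(1)}$ in expectation. Once $2^{-j}\le\epsilon\Delta_{\min}/2$, each phase stops with probability at least $7/8$. The remaining costs therefore sum to $H^{O(1)}\ln(2+\kappa)$. ∎

Conversely, a competitive algorithm can be used to approximate $T^\star$.

**Lemma 2.** Fix $\epsilon>0$, and suppose that a class of instances has an efficient $\alpha$-competitive algorithm. Suppose we are given an instance with integer means, and numbers $1\le T_0\le T_1\le H^{O(1)}$ with $T_1\ge(1+\epsilon)\alpha(K)T_0$. Then one can distinguish $T^\star\le T_0$ from $T^\star\ge T_1$ in randomized time $H^{O(1)}$.

*Proof.* Simulate the algorithm, and cut it off after $\kappa$ times its polynomial bound on expected running time. Let $\tau'$ be the number of pulls made, and set $Y=\tau'+T_1\kappa\,\mathbf 1\{\text{cut off}\}$.

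If $T^\star\le T_0$, Markov's inequality gives
$$\mathbb E[Y]\le T_1\kappa/(1+\epsilon)+H^C(1+\kappa)^{1-1/C}+T_1.$$

Suppose instead that $T^\star\ge T_1$, and let $p$ be the probability of finishing in time. The event of finishing with output $x^\star$ has probability at least $p-\delta$ under $\mu$, and at most $\delta$ under every $\lambda\in\mathrm{Alt}(\mu)$. By [KCG16, Lemma 1], the expected sum of the divergences of the pulls is at least the binary divergence between these two probabilities. Together with (1), this gives $\mathbb E[\tau']/T^\star\ge(p-\delta)\kappa-\ln2$. Hence $\mathbb E[Y]\ge T_1(\kappa-2)$.

Take $\kappa$ to be a sufficiently large polynomial in $H$. The two bounds then differ by at least 1, and $Y\le H^{O(1)}$, so polynomially many runs distinguish them. The runs read polynomially many Gaussian digits, which can be generated with exponentially small total variation error. ∎

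### 2.3 The source of hardness

We use the following form of label cover. Let $G_0$ be a 5-regular graph on $n$ vertices, and let $t\ge1$.

- $U$ is the set of $t$-tuples of edges, and $V$ is the set of $t$-tuples of vertices.
- $u\sim v$ means that $v_i$ is an endpoint of $u_i$ for every $i$. Each $u$ has $2^t$ neighbors and each $v$ has $5^t$.
- A label $f$ of $u$ gives two distinct colors in $[3]$ to the endpoints of each $u_i$. There are $6^t$ labels.
- The projection $\pi_{uv}(f)\in[3]^t$ lists the colors that $f$ gives to the vertices of $v$.

A labeling $\chi$ labels each $u$ and assigns $\chi(v)\in[3]^t$ to each $v$. It satisfies the pair $u\sim v$ if $\pi_{uv}(\chi(u))=\chi(v)$.

**Fact ([FHKS02], [Raz98]).** There is $c_0\in(0,1)$ for which it is NP-hard to distinguish the following two cases.

- *Yes:* $G_0$ is 3-colorable.
- *No:* for every $t$, every labeling satisfies at most a fraction $\mathrm{val}:=2^{-c_0t}$ of the pairs.

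In the Yes case, take a proper coloring and permute its colors independently in each coordinate. This gives a *random perfect labeling* $\chi$. It satisfies every pair, and each $\chi(u)$ and $\chi(v)$ is uniform.

In the No case, let $v$ be uniform, and let $u,u'$ be independent uniform neighbors of $v$. Every labeling of $U$ satisfies

$$
\mathbb P\big[\pi_{uv}(\chi(u))=\pi_{u'v}(\chi(u'))\big]\le\mathrm{val}, \tag{3}
$$

because $v$ can be labeled by the projection of a random neighbor.

The randomized exponential time hypothesis (rETH) states that 3-SAT on $n_0$ variables has no bounded-error algorithm running in time $2^{o(n_0)}$. The Fact reduces such a formula to a graph with $n=n_0^{O(1)}$.

## 3 A structural observation: spanning trees simulate pooled measurements

All three reductions use one graph construction. A *blueprint* consists of:

- a set $I$ of *nodes*;
- a set $J\subseteq I$ of *terminals*, each with an integer tolerance $\Delta_j\ge1$;
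- a list of *groups*, which are subsets of $I$;
- a list of *links*, which are pairs of distinct nodes.

Both lists may contain repetitions. The size $b$ of the blueprint is $2+\max_j\Delta_j$ plus the number of nodes, groups and links.

A *move* assigns some of the groups to one of their nodes, and opens some of the links toward one of their ends. Its *load* $z\in\mathbb R^I$ is defined additively. An assigned group contributes 1 at its node. A link $\{i,i'\}$ opened toward $i$ contributes $1/2$ at $i$ and $-1/2$ at $i'$.

Let $\mathbf 1_j$ be the unit vector at $j$. A *plan of cost $\rho$* is a random move together with random variables $(h_j)_{j\in J}$ such that

$$
\mathbb E[h_jz]=\mathbf 1_j,\qquad \mathbb E[h_j^2]\le\rho\Delta_j^2.
$$

Each $h_j$ must also be *balanced*: $\mathbb E[h_j]=0$, and $\mathbb E[h_j\mathbf 1\{\text{link }e\text{ is open}\}]=0$ for every link $e$.

**The graph.** Fix a number $R$ of copies.

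1. Create a vertex for each group, and one for an extra group $g_\star=J$. These vertices are shared by all copies.
2. Create a vertex $o'$ adjacent to all group vertices.
3. For each $r\in[R]$ and $i\in I$, create a vertex $i^r$ adjacent to the groups containing $i$.
4. For each $r$ and each link $\{i,i'\}$, create a path $i^r,p,p',i'^r$ through two new vertices, called *ports*. Its middle edge is *red*.
5. Create a root $o$ adjacent to every other vertex.

The edges are the arms. Edges at $o$ have mean 0, the edge $(j^r,g_\star)$ has mean $-\Delta_j$, and all other edges have mean $-K$. The unique best tree $x^\star$ is the star at $o$, and $\Delta_{\min}\ge1$.

Let $N$ be the number of edges in a spanning tree. Non-red edges have variance 1, and red edges have variance at most $2N+1$. The action set is any set of spanning trees that includes all those with at most one red edge.

A move is *played in copy $r$* by modifying the star. If $g$ is assigned to $i$, replace $(o,g)$ by $(i^r,g)$. If a link is opened toward $i$, replace $(o,p')$ by $(p,p')$. The result is a spanning tree.

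**Lemma 3.**

(a) Suppose there is a plan of cost $\rho$ whose moves, played in any one copy, are actions of variance at most $\bar v$. Let $\eta\in(0,1]$ and $R\ge(b(\rho+\rho^{-1})/\eta)^{C_1}$, where $C_1$ is a sufficiently large absolute constant. Then
$$T^\star\le2(1+\eta)\,\bar vR\rho.$$

(b) For each terminal $j$, choose a weight $\omega_j>0$ and a set $W_j\subseteq I$ containing $j$. Given an assignment of groups, let $Z_j$ count the groups assigned into $W_j$, and let $\Gamma$ be the maximum of $\sum_j\omega_jZ_j^2$ over assignments. Let $Y_{jr}(x)$ count the red edges of $x$ in copy $r$ whose link has exactly one end in $W_j$. Then

$$
2R\sum_j\frac{\omega_j}{\Delta_j^2}\ \le\ T^\star\cdot\max_{x\in\mathcal X}\frac{\big(\sqrt\Gamma+\sqrt{\sum_j\omega_j}\big)^2+\sum_{j,r}\omega_jY_{jr}(x)^2}{\mathrm{var}(x)}.
$$

*Proof of (a).* Write $e(y,y')$ for the unit vector of an edge. A *swap* is a vector $e(y,y')-e(o,y)$ with $y,y'\ne o$, and its gap is $-\mu_{(y,y')}$. Rooting a tree $x$ at $o$ writes $x-x^\star$ as a sum of swaps whose gaps add up to $\Delta_x$. By (2), it suffices to make the norm of each swap at most its gap. We add three designs, with $\zeta=\eta/(8(1+b\sqrt\rho))$.

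*Step 1: swaps of gap $K$.* Spread mass $18N$ uniformly over the star and the at most $2K$ trees one swap away from it. Apply Lemma 1(a) with $h$ proportional to a difference of two indicators. This bounds the squared norm of each swap by $3N\cdot6K/(18N)=K$.

*Step 2: calibration.* For each $k\le b$, consider the family of swaps that reattach each vertex $i^r$, and $o'$, to its $k$-th neighbor other than $o$, if it has one. One more family reattaches each port to its node and each group vertex to $o'$.

Any subset of one family can be performed together, and gives a tree with no red edge. Perform the swaps of a family independently with probability $1/2$, and give this law mass $64N/\zeta^2$. Lemma 1(a), with $h=\pm2$ according to whether a swap is performed, bounds the norm of each of these swaps by $\zeta/4$. This covers the swaps $e(j^r,g_\star)-e(o,j^r)$.

Put $d_i^r=e(o,i^r)-e(o,o')$. For $i\in g$, and for a port $p$ at $i^r$,

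$$
\begin{aligned}
e(i^r,g)-e(o,g)-d_i^r&=[e(i^r,g)-e(o,i^r)]-[e(o',g)-e(o,o')]+[e(g,o')-e(o,g)],\\
e(o,p)-e(o,i^r)&=[e(i^r,p)-e(o,i^r)]-[e(p,i^r)-e(o,p)].
\end{aligned} \tag{4}
$$

These two vectors therefore have norms at most $\zeta$ and $\zeta/2$.

*Step 3: the plan.* In each copy, play the plan with mass $(1+\eta/2)\bar v\rho$. Opening a link toward $i$ changes the tree by

$$
\Big[e(p,p')-\tfrac12e(o,p)-\tfrac12e(o,p')\Big]+\tfrac12\big[e(o,p)-e(o,p')\big].
$$

The first bracket does not depend on the direction. Since $h_j$ is balanced, this bracket and $x^\star$ both vanish from $\mathbb E[h_jx]$. By (4), $\mathbb E[h_jx]$ is then within $\zeta b\,\mathbb E|h_j|$ in norm of $\sum_i\mathbb E[h_jz_i]\,d_i^r=d_j^r$. Lemma 1(a) gives

$$
\|e(j^r,g_\star)-e(o,g_\star)\|_w\le\frac{\Delta_j}{\sqrt{1+\eta/2}}+\zeta(1+b\sqrt\rho)\Delta_j\le\Delta_j .
$$

All swaps are now covered. Steps 1 and 2 have total mass $O(bN/\zeta^2)$, which is at most $\eta\bar vR\rho/2$ by the choice of $R$.

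*Proof of (b).* Fix $j$ and $r$. Let $W$ consist of the vertices $i^r$ with $i\in W_j$, together with their ports. Let $\theta$ be the indicator of the edges that meet $W$, excluding red edges with only one end in $W$. It has inner product 1 with the swap $e(j^r,g_\star)-e(o,g_\star)$, whose gap is $\Delta_j$.

Root any $x\in\mathcal X$ at $o$, and charge each edge to its child endpoint. This gives $\langle\theta,x-x^\star\rangle=Z_{jr}-Y'$. Here $Z_{jr}$ counts the group vertices whose parent lies in $W$, and $0\le Y'\le Y_{jr}(x)$. Hence $\langle\theta,x-x^\star\rangle^2\le Z_{jr}^2+Y_{jr}(x)^2$.

Forgetting copy indices turns the parents of the original groups into an assignment. For this assignment $\sum_rZ_{jr}\le Z_j+1$, where the 1 accounts for $g_\star$. Minkowski's inequality gives $\sum_{j,r}\omega_jZ_{jr}^2\le(\sqrt\Gamma+\sqrt{\sum_j\omega_j})^2$. Now apply Lemma 1(b) to an optimal design, and sum over $j,r$ with weights $\omega_j$. ∎

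Below, $\rho$ is explicit and lies between $b^{-O(1)}$ and $b^{O(1)}$. We always take the least $R$ allowed by (a). Then $K$, $H$ and the thresholds in Lemma 2 are polynomially bounded in $b$, and $K\ge b$.

## 4 The gap for spanning trees

**Theorem 1 (unit variances).** Unless NP ⊆ BPP, no efficient algorithm is $\alpha$-competitive for spanning trees with unit variances, for any constant $\alpha<2$.

**Theorem 2 (two variances, or one budget).** Consider either of the following classes:

(a) spanning trees, where the variances in each instance take two values;

(b) spanning trees with at most a given number of red edges, with unit variances.

Suppose an efficient algorithm is $\alpha$-competitive for the class. Then $\alpha$ is unbounded unless NP ⊆ BPP. Under rETH, $\alpha(K)\ge c\ln K/(\ln\ln K)^2$ for infinitely many $K$, where $c>0$ is absolute.

### 4.1 The blueprint

Fix integers $q,P\ge2$, $L\ge1$ and an even $t$. An *item* is a triple $(u,f,k)$, where $u\in U$, $f$ is a label of $u$, and $k\in[P^2]$ is a *tag*. Each $u$ has $A=6^tP^2$ items, and $A$ is a perfect square.

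A *bundle* is a random set of items. Draw $v$ uniformly, independent uniform neighbors $u_1,\dots,u_q$ of $v$, and a uniform function $\phi:[3]^t\to[q]$. The bundle consists of all items $(u_i,f,k)$ with $\phi(\pi_{u_iv}(f))=i$.

Each item belongs to the bundle with probability $1/|U|$. For a perfect labeling $\chi$, the bundle contains items of the form $(u,\chi(u),k)$ for exactly one $u$, namely $u_{\phi(\chi(v))}$.

The nodes are the sequences of $1$ to $L$ items. They form a tree under extension, rooted at the empty sequence. Let $D$ be their number. Every node is a terminal. For a node $S$ of depth $\ell$, set

$$
\Delta_S=A^{\ell/2}|U|^\ell,\qquad \omega_S=|U|^\ell,\qquad W_S=\{S\text{ and its descendants}\}.
$$

There are $(A|U|)^\ell$ nodes of depth $\ell$, so

$$
\sum_S\omega_S/\Delta_S^2=L,\qquad \sum_S\omega_S\le D^2. \tag{5}
$$

To draw a group, grow a subtree from the root, giving each included sequence of length less than $L$ an independent bundle of children. The group is the set of leaves, meaning nodes of depth $L$, in this subtree. Draw $m=D^6$ groups independently, and let $\deg(i)$ count the groups containing a leaf $i$. By Chernoff's bound, with probability $1-o(1)$,

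$$
\deg(i)\in(1\pm1/P)\,m|U|^{-L}\quad\text{for every leaf }i. \tag{6}
$$

We assume (6). Let $n_S$ be the total degree of the leaves in $W_S$, so that $n_S\in(1\pm1/P)\,mA^{L-\ell}|U|^{-\ell}$. Let $\nu_S$ be the probability vector that puts mass $\deg(i)/n_S$ on each of these leaves.

**Lemma 4 (Yes case).** There is a random move using only groups, with balanced variables $h'_S$ such that $\mathbb E[h'_Sz]=\nu_S$ and
$$\mathbb E[h_S'^2]\le(1+1/P)(1-1/P)^{-2L-2}\,\Delta_S^2/m^2.$$

*Proof.* Draw an independent random perfect labeling $\chi_\ell$ for each depth. For each sequence $S'$ of length less than $L$ and each $u$, draw an independent tag $k(S',u)$. It is 0 with probability $1/P$, and otherwise uniform in $[P^2]$.

The root is *active*. A child $S=(S',(u,f,k))$ of depth $\ell$ is active if $S'$ is active, $f=\chi_\ell(u)$ and $k=k(S',u)$. This has probability $\gamma^\ell$, where $\gamma=(1-1/P)/A$. By induction on depth, each group contains at most one active leaf. Assign the group to that leaf if it exists. Then $z_i=\deg(i)\mathbf 1\{i\text{ active}\}$ at each leaf.

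Let $E_1$ be the event that $S$ is active. Let $E_0$ be the event that $S'$ is active, $f=\chi_\ell(u)$ and $k(S',u)=0$. We have $\mathbb P[E_0]\ge P\gamma^\ell$. The variable
$$h=\frac{\mathbf 1_{E_1}}{\mathbb P[E_1]}-\frac{\mathbf 1_{E_0}}{\mathbb P[E_0]}$$
has mean zero and second moment at most $(1+1/P)\gamma^{-\ell}$.

Changing the tag $k(S',u)$ from $k$ to 0 deactivates $W_S$ and affects nothing else. Hence $\mathbb E[hz]=\gamma^{L-\ell}n_S\nu_S$. Take $h'_S=h/(\gamma^{L-\ell}n_S)$. ∎

**Lemma 5 (No case).** Let $\Lambda$ be a random set of items, independent of the bundle, with $\mathbb E|\Lambda|=\beta|U|$ and $\beta\le q$. The bundle meets $\Lambda$ with probability at most
$$1-(1-\beta/q)^q+2q^2\,\mathrm{val}^{1/3}.$$

*Proof.* Let $\Lambda_u$ be the list of labels of $u$ that appear in $\Lambda$, and put $s=\mathrm{val}^{-1/3}$. By Markov's inequality, some $\Lambda_{u_i}$ has more than $s$ labels with probability at most $q^2/s$.

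Now label each $u$ uniformly from its list, if the list is nonempty. By (3), for two given indices, the probability that both lists have size at most $s$ and their projections intersect is at most $s^2\mathrm{val}$. So the $q$ projected lists are pairwise disjoint, except with probability $2q^2\mathrm{val}^{1/3}$.

When they are disjoint, the events "$\phi$ takes the value $i$ on the $i$-th projected list" are independent. Their probabilities are
$$p(u_i,v)=1-(1-1/q)^{|\pi_{u_iv}(\Lambda_{u_i})|}\le|\Lambda_{u_i}|/q.$$
Given $\Lambda$ and $v$, the $u_i$ are independent and identically distributed. Jensen's inequality therefore gives $\mathbb E\prod_i(1-p(u_i,v))\ge(1-\beta/q)^q$. Subtracting the exceptional probability bounds the probability of missing $\Lambda$ from below. ∎

### 4.2 Proof of Theorem 1

Fix a small $\eta>0$. Take $L=1$ and $P=q=\lceil1/\eta\rceil$, and choose a constant $t$ with $2q^2\mathrm{val}^{1/3}\le\eta$. There are no links, and every tree has variance $N$.

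*Yes case.* Here $\nu_S=\mathbf 1_S$, so Lemma 4 gives a plan of cost $(1+O(\eta))/m^2$. By Lemma 3(a),
$$T^\star\le(2+O(\eta))NR/m^2.$$

*No case.* We have $(1-\beta/q)^q\ge e^{-\beta}-1/q$ for $0\le\beta\le q$, and $e^{-\beta}\le\eta$ for $\beta>q$. By Lemma 5, any fixed set of $\beta|U|$ items meets a bundle with probability at most $1-e^{-\beta}+2\eta$. Apply Hoeffding's inequality and a union bound over the $2^D$ sets. With probability $1-o(1)$, every such set meets at most $(1-e^{-\beta}+3\eta)m$ groups.

Take any assignment, and sort its loads as $Z_1\ge Z_2\ge\cdots$. Define $y(\beta)=|U|Z_{\lceil\beta|U|\rceil}/m$ for $\beta>0$, extended by zero after the last item. At each breakpoint $\beta$,
$$\int_0^\beta y\le1-e^{-\beta}+3\eta.$$

The function $y$ is a nonnegative combination of indicators of the intervals $(0,\beta]$ ending at breakpoints. By (6), the coefficients sum to at most 2. Therefore

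$$
\int_0^\infty y^2\le\int_0^\infty y(\beta)e^{-\beta}\,d\beta+6\eta\le\frac12\int_0^\infty y^2+\frac14+6\eta .
$$

Since $\int y^2=\sum_S\omega_SZ_S^2/m^2$, we get $\Gamma\le(1/2+12\eta)m^2$. Lemma 3(b) and (5) give
$$T^\star\ge(4-O(\eta))NR/m^2.$$

The construction has polynomial size, and the two bounds differ by a factor $2-O(\eta)$. Lemma 2 concludes the proof. ∎

### 4.3 Proof of Theorem 2

In the Yes case, one move is informative about all $L$ depths at once. In the No case, we show that its total information over all depths is only a constant multiple of what one depth requires.

Take $q=2$ and $P=L\ge2$. Choose an even $t=O(\ln L)$ such that $\mathrm{val}\le(2L)^{-6}$ and $|U|\ge AL$. The second condition can be met because $|U|\ge15^t$.

**Lemma 6.** In the No case, $\Gamma\le225m^2$ with probability $1-o(1)$.

*Proof.* **Step 1: one bundle.** For $\Lambda$ as in Lemma 5, now with any $\beta>0$,

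$$
\mathbb P[\text{the bundle meets }\Lambda]\le\frac{1+1/L}{1/\beta+1/4}. \tag{7}
$$

For $\beta\le4/L$, this follows from the union bound $\beta$. For $\beta\ge2$, the right side exceeds 1. In between, Lemma 5 gives the bound $\beta-\beta^2/4+2/L^2$. This implies (7), because $(1/\beta+1/4)^{-1}$ is at least $\beta-\beta^2/4$ and at least $2/L$.

**Step 2: one subtree.** Fix weights $y_S\ge0$, with weight zero at the root. Let $M_S$ be the largest weight of a downward path from $S$, including $S$, in a random subtree grown from $S$. Define
$$E_S=y_S^2+\frac1{|U|}\sum_{S'\text{ child of }S}E_{S'}.$$
We claim that, for $S$ of height $k$ and all $s>0$,

$$
\mathbb P[M_S>s]\le4(1+1/L)^kE_S/s^2. \tag{8}
$$

This is clear for leaves, and whenever $y_S\ge s$. Otherwise, grow independent subtrees from all children of $S$, and let $\Lambda$ be the set of children with $M_{S'}>s-y_S$. Then $M_S>s$ exactly when the bundle at $S$ meets $\Lambda$.

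Put $\beta=\mathbb E|\Lambda|/|U|$, which we may assume positive. By induction, $\beta(s-y_S)^2\le4(1+1/L)^{k-1}(E_S-y_S^2)$. Cauchy–Schwarz gives

$$
\frac{s^2}{1/\beta+1/4}\le\beta(s-y_S)^2+4y_S^2\le4(1+1/L)^{k-1}E_S .
$$

With (7), this proves (8).

At the root, $E_S$ equals $\|y\|^2:=\sum_Sy_S^2/\omega_S$. Write $M(y)$ for the largest path weight from the root. Integrating (8) gives $\mathbb E[M(y)]\le4\sqrt e\,\|y\|\le7\|y\|$.

**Step 3: all groups.** If $\|y\|\le1$, each coordinate of $y$ is at most $\sqrt D$. Rounding coordinates up to multiples of $1/D$ gives one of at most $(2D^2)^D$ vectors. Each has norm at most 2 and path weights at most $D^2$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the average of $M$ over the $m$ sampled subtrees is at most 15 for all these vectors. By monotonicity, the same holds for all $y\ge0$ with $\|y\|\le1$.

Every assignment then satisfies $\sum_Sy_SZ_S\le15m$ for all such $y$. Taking $y_S$ proportional to $\omega_SZ_S$ gives $\sum_S\omega_SZ_S^2\le225m^2$. ∎

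To complete the blueprint, put $\lceil3m/|U|^\ell\rceil$ links between each node of depth $\ell\ge2$ and its parent.

- For class (a), allow all spanning trees, and give red edges variance $1+\lceil N/(3m)\rceil$.
- For class (b), use unit variances, and allow at most $3m$ red edges.

Since $N\ge3m$, in both classes every tree with at most $3m$ red edges is an action of variance at most $3N$.

*Yes case.* Lemma 4 measures $\nu_S$. We use the links to measure $\mathbf 1_S-\nu_S$.

Choose $\ell$ uniformly in $[L-1]$, and then a uniform set of $\lceil|U|^\ell/(AL)\rceil$ nodes of depth $\ell$. Put $F_\ell=Am/|U|^\ell$. For each chosen $S$ and each strict descendant $S'$, open $F_\ell n_{S'}/n_S$ of the links between $S'$ and its parent. Round this number randomly to an adjacent integer, preserving its mean. Direct all links below $S$ toward parents or all toward children, according to an independent uniform sign $\xi_S$.

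There are enough links. If $S'$ has depth $\ell'>\ell$, then (6) gives
$$F_\ell\, n_{S'}/n_S\le3F_\ell(A|U|)^{\ell-\ell'}\le3m/|U|^{\ell'}.$$
The total number of open links is at most $2m+D\le3m$.

The loads at intermediate nodes cancel in expectation, so a chosen $S$ contributes expected load $\xi_SF_\ell(\mathbf 1_S-\nu_S)/2$. It is chosen with probability $p_S\ge L^{-2}A^{-\ell-1}$. The variable $h''_S=2\xi_S\mathbf 1\{S\text{ chosen}\}/(F_\ell p_S)$ is balanced, and

$$
\mathbb E[h''_Sz]=\mathbf 1_S-\nu_S,\qquad \mathbb E[h_S''^2]\le\frac{4L^2}{A}\cdot\frac{\Delta_S^2}{m^2}\le\frac{4\Delta_S^2}{m^2}.
$$

For leaves, take $h''_S=0$.

Choose between this move and that of Lemma 4 by a fair coin, and let $h_S$ be $2h''_S$ or $2h'_S$ accordingly. This is a plan of cost $O(1/m^2)$. By Lemma 3(a), $T^\star=O(NR/m^2)$.

*No case.* The only links leaving $W_S$ join $S$ to its parent, and there are at most $4m/\omega_S$ of them. So if $x$ has $k$ red edges, then $\sum_{S,r}\omega_SY_{Sr}(x)^2\le4mk$.

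In class (a) we have $\mathrm{var}(x)\ge N(1+k/(3m))$, and in class (b) we have $k\le3m$. By Lemma 6 and (5), the maximum in Lemma 3(b) is $O(m^2/N)$ in both classes. Therefore $T^\star=\Omega(LNR/m^2)$.

*Parameters.* The two cases differ by a factor $\Omega(L)$, and $K\le n^{O(L\ln L)}$. A large constant $L$ and Lemma 2 give the first claim.

For the second, start from a formula with $n_0$ variables and take $L=\lceil\sqrt{n_0}\rceil$. Then $\ln K=O(L\ln^2L)=o(n_0)$ and $\ln K/(\ln\ln K)^2=O(L)$. Suppose $\alpha(K)<c\ln K/(\ln\ln K)^2$ for all large $K$, with $c$ small enough. Lemma 2 then decides the formula in time $2^{o(n_0)}$, contradicting rETH. ∎

## 5 A nearly polynomial gap for rainbow spanning trees

In an edge-colored graph, a spanning tree is *rainbow* if its edges have distinct colors. Linear maximization over these trees is weighted matroid intersection, and takes polynomial time.

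**Theorem 3.** Suppose an efficient algorithm is $\alpha$-competitive for rainbow spanning trees with unit variances. Then $\alpha$ is unbounded unless NP ⊆ BPP. Under rETH, $\alpha(K)\ge K^{c/\ln\ln K}$ for infinitely many $K$, where $c>0$ is absolute.

In Section 4 the sets $W_j$ were nested or disjoint, so one group could serve only logarithmically many terminals. Here they overlap freely. We color the links so that a terminal's own links can all be opened together, while the links leaving $W_j$ use few colors.

### 5.1 The blueprint

Let $t\ge2$. Extend each label of $u$ by a tag in $[t^2]$ for each of its $2t$ endpoints. Extend each label of $v$ by a tag for each of its $t$ vertices. Projections now retain tags as well as colors. Each $v$ has $B=(3t^2)^t$ extended labels. Put
$$\Omega=|U|\,|V|\,(6t^4)^t\,B\,25^t .$$

Let $d$ be the least multiple of 16 with $2^{d/16}\ge\Omega^2$, and put $m=2^{15d/16}$. Choose sets $T_v\subset[2d]$ of size $d$ such that

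$$
|T_v\setminus T_{v'}|\ge d/4\qquad(v\ne v'). \tag{9}
$$

To construct them, greedily choose binary words of length $d$ at mutual distance at least $d/4$. Let each word select one element from each of $d$ disjoint pairs. A Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ words, so this gives at least $e^{d/8}\ge|V|$ sets in time $2^{O(d)}$.

There are two kinds of nodes.

- An *option* is a triple $(u,f,s)$, with $f$ an extended label of $u$ and $s\in\{0,1\}^{2d}$.
- A *terminal* is a triple $j=(v,a,\psi)$, with $a$ an extended label of $v$ and $\psi\in\{0,1\}^{T_v}$. Its tolerance is 1.

For a terminal $j=(v,a,\psi)$, define
$$O_j=\{(u,f,s):\ u\sim v,\ \pi_{uv}(f)=a,\ s|_{T_v}=\psi\},$$
and let $\nu_j$ be uniform on $O_j$. We have $|O_j|=(10t^2)^t2^d$ and $|J|=|V|B2^d\le\Omega2^d$.

For each $u$, create $m$ identical groups consisting of all its options. Link each terminal $j=(v,a,\psi)$ to each $(u,f,s)\in O_j$. In every copy, give the red edge of this link the color
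$$\big(u,\ f,\ v,\ s|_{[2d]\setminus T_v}\big).$$
All other edges receive private colors. Finally, put
$$\rho_0=\frac{B2^d}{(5^tm)^2}.$$

### 5.2 Proof of Theorem 3

**Step 1: in the Yes case, groups measure $\nu_j$.** Draw a random perfect labeling $\chi$ and a uniform $s\in\{0,1\}^{2d}$. For each $i\in[t]$ and each vertex $y$ of $G_0$, draw an independent tag $k(i,y)$. It is 0 with probability $1/t$, and takes each value in $[t^2]$ with probability $p=(1-1/t)/t^2$.

If the $2t$ tags of $u$ are nonzero, extend $\chi(u)$ by them to a label $f$, and assign the groups of $u$ to $(u,f,s)$. Otherwise leave these groups unassigned.

Fix $j=(v,a,\psi)$, where $a$ has color part $a_0$ and tags $k_1,\dots,k_t$. Define

$$
h=3^t\,\mathbf 1\{\chi(v)=a_0\}\cdot2^d\,\mathbf 1\{s|_{T_v}=\psi\}\cdot\prod_{i=1}^t\Big(\frac{\mathbf 1\{k(i,v_i)=k_i\}}{p}-t\,\mathbf 1\{k(i,v_i)=0\}\Big).
$$

The factors are independent, and each factor in the product has mean zero. Thus $\mathbb E[h]=0$ and
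$$\mathbb E[h^2]=3^t2^d(1/p+t)^t\le e^3B2^d.$$

If $u\not\sim v$, some tag $k(i,v_i)$ plays no role in the assignment of $u$. Then $\mathbb E[hz]$ vanishes on all options of $u$.

If $u\sim v$, selecting an option outside $O_j$ forces $h=0$. An option in $O_j$ is selected with probability $6^{-t}p^{2t}2^{-2d}$, and then $h=3^t2^dp^{-t}$. It follows that
$$\mathbb E[hz]=m5^t(1-1/t)^t\,\nu_j .$$

Rescaling gives a balanced $h'_j$ with $\mathbb E[h'_jz]=\nu_j$ and $\mathbb E[h_j'^2]\le16e^3\rho_0$.

**Step 2: links measure $\mathbf 1_j-\nu_j$.** Choose a terminal $j$ uniformly. Open all its links, toward it or away from it according to a uniform sign $\xi$. These links have distinct colors, since $s|_{T_v}$ is constant on $O_j$. The resulting tree is therefore rainbow.

The variable $h''_j=2\xi|J|\,\mathbf 1\{j\text{ chosen}\}/|O_j|$ is balanced, and

$$
\mathbb E[h''_jz]=\mathbf 1_j-\nu_j,\qquad \mathbb E[h_j''^2]=\frac{4|J|}{|O_j|^2}\le4\Omega2^{-d}\le4\rho_0 .
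$$

The last inequality uses $\rho_0\ge2^{-7d/8}/\Omega$ and $2^{d/8}\ge\Omega^4$.

Mixing the moves of Steps 1 and 2 by a fair coin, as in Section 4.3, gives a plan of cost $O(\rho_0)$. By Lemma 3(a), $T^\star=O(NR\rho_0)$ in the Yes case.

**Step 3: in the No case, groups give little information.** Take $\omega_j=1$ and $W_j=\{j\}\cup O_j$.

Assigning additional groups can only increase $\sum_jZ_j^2$. This sum is also convex in the distribution of the $m$ groups of any one $u$ over its options. Its maximum is therefore attained when each $u$ sends all its groups to a single option.

Two options can lie in the same $O_j$ only if the color parts of their projections agree. By (3),
$$\Gamma\le\Gamma_0:=\mathrm{val}\cdot|V|(5^tm)^2=\mathrm{val}\cdot|J|/\rho_0 .$$
Note that $|J|\le m^2\le\Gamma_0$.

**Step 4: links give little information.** Fix $j=(v,a,\psi)$. A link with exactly one end in $W_j$ joins an option $(u,f,s)\in O_j$ to another terminal. That terminal has first coordinate $v'\ne v$, because an option is linked to exactly one terminal for each neighbor of $u$.

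The color of this link records $d$ bits of $s$. By (9), at least $d/4$ of them are fixed by $\psi$. There are at most $\Omega$ choices of $(u,f,v')$, so these links use at most $\Omega2^{3d/4}$ colors. Every rainbow tree thus has
$$Y_{jr}(x)\le\Omega2^{3d/4}.$$

A rainbow tree has at most $\Omega2^d$ red edges over all copies, and each is counted by at most $2^t\le\Omega$ of the numbers $Y_{jr}(x)$. Hence
$$\sum_{j,r}Y_{jr}(x)^2\le\Omega^32^{7d/4}\le2^{15d/8}=m^2\le\Gamma_0 .$$

Lemma 3(b) now gives, in the No case,
$$T^\star\ge\frac{2NR|J|}{5\Gamma_0}=\frac{2NR\rho_0}{5\,\mathrm{val}} .$$

**Step 5: parameters.** The two cases differ by at least an absolute constant times $2^{c_0t}$, and $K\le(nt)^{O(t)}$. A large constant $t$ and Lemma 2 prove the first claim.

For the second, take $t=\lceil\sqrt{n_0}\rceil$. Then $\ln K=O(t\ln t)=o(n_0)$ and $K^{c/\ln\ln K}\le2^{O(ct)}$. Suppose $\alpha(K)<K^{c/\ln\ln K}$ for all large $K$, with $c$ small enough. Lemma 2 then contradicts rETH. ∎

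## 6 Related work

**Semi-bandit and single-arm feedback.** Efficient algorithms are studied in [CGL+17, KJKJ20, JMKK21, TWPL23]. In those models, a design matters only through its $K$ arm frequencies. Under bandit feedback it matters through its second moments. Our question comes from [TWPL23], but our proofs use none of its results.

**Bandit feedback.** Algorithms for linear bandits attain or approach $T^\star$ in time that scales with $|\mathcal X|$ [FJJR19, DMSV20, JP20]. Polynomial-time algorithms with weaker sample guarantees appear in [KXM+20, RM20, DKC21]. These works observe that maximizing a confidence width is NP-hard. That obstructs particular algorithms, but it leaves open whether another method attains the optimal sample complexity. Theorems 1–3 apply to every algorithm covered by Section 2.2.

**Techniques.** Several ingredients come from earlier work.

- Bundles are a form of the partition systems of [Fei98]. Using the whole coverage curve, as in Section 4.2, follows [FLT04].
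- The symmetric coloring instances are from [FHKS02].
- Composing label cover along a tree follows [HK03], and the induction (8) adapts the resistance recursion of [Lyo92].
- The sets $T_v$ and their complements are the extremal set pairs of [Bol65], restricted to a code.
- The relation between assignments and degree vectors of spanning trees in bipartite graphs appears in [Pos09].

To our knowledge, the simulation in Lemma 3, the use of links to impose several measurement requirements on the same arms, and the resulting sample-complexity gaps are new.

## 7 Conclusion and open questions

Unless NP ⊆ BPP, efficient algorithms with polynomially bounded lower-order terms cannot be statistically optimal under bandit feedback. This holds even when linear maximization and the MCP are both easy. Our reductions also show that $T^\star$ itself is hard to approximate within the same factors, under the same assumptions.

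We do not claim that these factors are tight. Three questions remain:

- Is some constant factor achievable for spanning trees with unit variances?
- Is exact optimality also impossible for bipartite matchings and shortest paths?
- Is the gap for matroid intersection as large as $K^{c}$ for a constant $c>0$?

## References

[AK08] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, JCSS, 2008.

[Bol65] B. Bollobás, *On generalized graphs*, Acta Math. Acad. Sci. Hungar., 1965.

[CGL+17] L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang, *Nearly optimal sampling algorithms for combinatorial pure exploration*, COLT, 2017.

[DKC21] Y. Du, Y. Kuroki, and W. Chen, *Combinatorial pure exploration with full-bandit or partial linear feedback*, AAAI, 2021.

[DMSV20] R. Degenne, P. Ménard, X. Shang, and M. Valko, *Gamification of pure exploration for linear bandits*, ICML, 2020.

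[Fei98] U. Feige, *A threshold of ln n for approximating set cover*, JACM, 1998.

[FHKS02] U. Feige, M. Halldórsson, G. Kortsarz, and A. Srinivasan, *Approximating the domatic number*, SIAM J. Comput., 2002.

[FJJR19] T. Fiez, L. Jain, K. Jamieson, and L. Ratliff, *Sequential experimental design for transductive linear bandits*, NeurIPS, 2019.

[FLT04] U. Feige, L. Lovász, and P. Tetali, *Approximating min sum set cover*, Algorithmica, 2004.

[GK16] A. Garivier and E. Kaufmann, *Optimal best arm identification with fixed confidence*, COLT, 2016.

[HK03] E. Halperin and R. Krauthgamer, *Polylogarithmic inapproximability*, STOC, 2003.

[JMKK21] M. Jourdan, M. Mutný, J. Kirschner, and A. Krause, *Efficient pure exploration for combinatorial bandits with semi-bandit feedback*, ALT, 2021.

[JP20] Y. Jedra and A. Proutiere, *Optimal best-arm identification in linear bandits*, NeurIPS, 2020.

[Kar16] Z. Karnin, *Verification based solution for structured MAB problems*, NeurIPS, 2016.

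[KCG16] E. Kaufmann, O. Cappé, and A. Garivier, *On the complexity of best-arm identification in multi-armed bandit models*, JMLR, 2016.

[KJKJ20] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson, *An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits*, NeurIPS, 2020.

[KXM+20] Y. Kuroki, L. Xu, A. Miyauchi, J. Honda, and M. Sugiyama, *Polynomial-time algorithms for multiple-arm identification with full-bandit feedback*, Neural Computation, 2020.

[Lyo92] R. Lyons, *Random walks, capacity and percolation on trees*, Ann. Probab., 1992.

[Pos09] A. Postnikov, *Permutohedra, associahedra, and beyond*, IMRN, 2009.

[Raz98] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 1998.

[RM20] I. Rejwan and Y. Mansour, *Top-k combinatorial bandits with full-bandit feedback*, ALT, 2020.

[TWPL23] R.-C. Tzeng, P.-A. Wang, A. Proutiere, and C.-J. Lu, *Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits*, NeurIPS, 2023.
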